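\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cy}[1]{[\![#1]\!]}
\newcommand{\AoI}{\overline{AoI}}
\newcommand{\En}{\mathcal E}
\newcommand{\Us}{\mathcal U}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Fs}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{Variance Across Time Scales: An Exact Second-Order Theory for Wireless Networks with Large Client Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order framework of Guo et al.\ estimates the age-of-information (AoI) of a client from the mean and the long-run temporal variance of its deliveries. This paper finds the exact counterpart of that framework for a fixed number of client groups whose sizes grow in proportion to $N$. Each group shares a channel, the channels follow an observed finite Markov chain, and the scheduling constraints among groups are arbitrary. At every positive mean vector, we determine which AoIs, up to an additive $o(1)$, can be achieved together with which delivery variances over all windows of order $N$. If transmissions can fail, the converse needs a non-resonance condition. The region is generated by causal linear filters, and a simple filtered-deficit policy attains all of it.

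For ON-OFF channels at interior mean vectors, there are three consequences. Temporal variances can be assigned independently of AoI. The variance-weighted-deficit policy, applied to groups, can pay an arbitrarily large multiple of the unavoidable AoI cost of fading. When sensors share the network with video streams whose deadlines are at least two periods, that cost vanishes while outages decay faster than any power of $N$.
\end{abstract}

\section{Introduction}

Two kinds of results are available on scheduling for age-of-information (AoI) over random channels. The first kind is rigorous but first-order. Mean throughputs give a lower bound on AoI \cite{kadota}, and first-order bounds are tight up to a factor $1+o(1)$ in large networks \cite{jiang,maatouk}. These bounds do not see the variability of the channel.

The second kind does see it, but rests on an approximation. Guo, Nakhleh, Hou, Kompella and Kam \cite{guo} describe the deliveries of a client by their mean $\mu$ and temporal variance $\sigma^2$. For a client that always has a fresh update, they propose
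\begin{equation}\label{approx}
\AoI\approx\frac12\Big(\frac{\sigma^2}{\mu^2}+\frac1\mu\Big)+\frac12 .
\end{equation}
They find the achievable pairs $(\mu,\sigma^2)$, apart from some boundaries, and attain them with the variance-weighted-deficit (VWD) policy. Later work treats lossy and multichannel networks under the assumption that \eqref{approx} is exact \cite{wang,tsdm}. This leaves open the question behind the framework: which AoIs are really achievable, and do second-order statistics determine them?

We answer it for $K$ groups of clients whose sizes are proportional to $N$, as $N\to\infty$. Means and temporal covariances turn out to be the right description of the channels. They are not the right description of the deliveries. Temporal variance is measured over an infinitely long window, while a client served every $w$ slots only feels fluctuations over $w$ slots. When the channel falls short of its mean, some group must carry the shortfall. VWD divides it once and for all. A better scheduler passes it from group to group as time goes on.

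Let $h_k(x)$ be the share that group $k$ carries of a shortfall that occurred $xN$ slots ago. Thus $h_k(x)=0$ for $x<0$, and $\sum_kh_k(x)=1$ for $x\ge0$. Suppose that group $k$ has throughput $r_k$, so that its clients are served every $N\tau_k$ slots on average, and that the channel has temporal variance $v^2$. For the ON-OFF channels and interior mean vectors of \cite{guo}, our result says that
\begin{equation}\label{headline}
\AoI_k=\frac{N\tau_k+1}{2}+\frac{v^2}{2r_k^2\tau_k}\int_0^\infty\big(h_k(x)-h_k(x-\tau_k)\big)^2dx+o(1)
\end{equation}
is achievable for every such $h$, and that no policy does better. Formula \eqref{approx} is the case of constant $h_k$.

The full result covers arbitrary scheduling constraints among groups and every face of the capacity region. It also covers more than AoI. Every sequence of policies that keeps AoI within a constant of the first-order bound is dominated by one filter, both in the AoI of every group and in the delivery variance over every window of order $N$. For lossy transmissions this converse needs a non-resonance condition, which is void in the model of \cite{guo}.

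Section~\ref{model} defines the model and the region. Section~\ref{second} gives the second-order models of channels and AoI. Section~\ref{outer} proves an outer bound, and Section~\ref{inner} gives a policy that attains it. Section~\ref{apps} returns to the sensing and video problems of \cite{guo}. Section~\ref{related} discusses earlier work, and Section~\ref{concl} concludes.

\section{System Model for Multi-Scale Second-Order Optimization}\label{model}

An access point (AP) serves $K$ groups. Group $k$ has $N_k=n_kN$ clients, where $n_k$ is a positive integer. Everything except $N$ is fixed. The channel state $J(t)$ is an irreducible finite Markov chain with stationary law $\pi$, unaffected by scheduling. Each state $j$ has a finite nonempty set $\Us(j)\subset\mathbb Z_+^K$ of feasible schedules.

In slot $t\geq 1$, the AP observes $J(t)$, chooses $U(t)\in\Us(J(t))$, and schedules $U_k(t)$ distinct clients of each group $k$. Each of these transmissions succeeds independently with probability $p_k\in(0,1]$, and the AP learns the outcomes. Let $Z_k(t)$ be the number of successes in group $k$, and let $\Fs_t$ be the history through slot $t$. A policy is any causal, possibly randomized, rule.

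In the \emph{ON-OFF model}, all $p_k=1$ and $\Us(j)$ consists of $0$ and the unit vectors of the groups that are ON in state $j$. This is the model of \cite{guo} with many clients behind each channel. The lossy models of \cite{kadota,wang}, with $K$ classes of clients, have a single channel state.

For a process $X$, write $\av{X}_T=\frac1T\sum_{t=1}^TE[X(t)]$. The capacity region is $\Cs=\sum_j\pi_j\conv\Us(j)$. Fix $r\in\Cs$ with positive coordinates. A policy \emph{has mean $r$} if $\av{U}_T\to r$. The nominal period of a client and the deficit of its group are
\[
w_k=N\tau_k,\quad \tau_k=\frac{n_k}{p_kr_k},\qquad d_k(t)=r_kt-\frac1{p_k}\sum_{s=1}^tZ_k(s).
\]
We set $d(t)=0$ for $t\le0$ and write $\Delta d(t)=d(t)-d(t-1)$.

The age of a client in slot $t$ is $t$ minus its last delivery time before $t$, where time $0$ counts as a delivery. Let $AoI_k(t)$ be the average age in group $k$, and let $\AoI_k=\limsup_T\av{AoI_k}_T$. The second moment of deliveries per slot, centered at their target and measured over a window of $xN$ slots, is
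\[
S_k(x,T)=\frac1{xN}\big\langle\big(d_k(t)-d_k(t-\lceil xN\rceil)\big)^2\big\rangle_T .
\]

\begin{definition}[Multi-scale second-order region]
The region at $r$ consists of all $\{(\varepsilon_k,\sigma_k^2(\cdot))\}_{k\le K}$, with $\varepsilon_k\in\mathbb R$ and $\sigma_k^2(x)\in[0,\infty]$, for which there are policies with mean $r$, one for each large $N$, such that for all $k$ and $x>0$,
\[
\limsup_{N\to\infty}\Big(\AoI_k-\frac{w_k+1}2\Big)\le\varepsilon_k,\qquad
\limsup_{N\to\infty}\limsup_{T\to\infty}S_k(x,T)\le\sigma_k^2(x).
\]
\end{definition}

We call $\varepsilon_k$ the \emph{AoI excess}, since $(w_k+1)/2$ is the AoI of perfectly periodic service.

Below, $c,C>0$ and the constants in $O(\cdot)$ do not depend on $N$, $t$ or $T$. An event indexed by $t$ is \emph{negligible} if its probability is $O(N^{-q})$ for every $q$, uniformly in $t$.

\section{The Second-Order Models of Channels and AoI}\label{second}

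\subsection{The Second-Order Model of Channels}

Let $\Cs_r$ be the face of $\Cs$ that has $r$ in its relative interior. Let $L$ be the linear space parallel to $\Cs_r$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. Choose $\theta$ so that $\Cs_r$ is the set of maximizers of $\theta\cdot x$ on $\Cs$, and let $\Us^*(j)$ be the set of maximizers of $\theta\cdot u$ on $\Us(j)$. Then $\Cs_r=\sum_j\pi_j\conv\Us^*(j)$. A face of a Minkowski sum decomposes uniquely, so $\Us^*(j)$ does not depend on the choice of $\theta$.

Let $I(t)$ be the indicator that $U(t)\notin\Us^*(J(t))$. Each such slot loses a fixed amount of $\theta\cdot U(t)$, so
\begin{equation}\label{waste}
\theta\cdot(r-\av U_T)\ge c\av I_T-C/T .
\end{equation}

Differences of points of $\Us^*(j)$ lie in $L$. Hence $\Pi u$ has a common value $X(j)$ on $\Us^*(j)$, and $\sum_j\pi_jX(j)=\Pi r$. The Poisson equation gives a function $\psi$ such that
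\[
\eta(t)=X(J(t))-\Pi r+\psi(J(t))-\psi(J(t-1))
\]
is a martingale difference. Put $\zeta_k=Z_k/p_k-U_k$ and $\xi=\eta+\Pi\zeta$, with $\xi(t)=0$ for $t\le 0$. Under every policy, $\xi$ is a bounded martingale difference, and
\begin{equation}\label{noise}
-\Pi\Delta d(t)=\xi(t)+\psi(J(t-1))-\psi(J(t))+O(I(t)).
\end{equation}
With $b_k=1/p_k-1$, the second-order channel model is the matrix
\[
\Sigma=E_\pi[\eta\eta^\top]+\Pi\diag(b_kr_k)\Pi .
\]
Its first term is the temporal covariance of $X(J(t))$. Note that $\Pi\Sigma=\Sigma$, and that
\begin{equation}\label{qv}
\xi\xi^\top-\eta\eta^\top-\Pi\diag(b_kU_k)\Pi\quad\text{is a martingale difference.}
\end{equation}

When transmissions can fail, the AP can change the noise level by changing whom it serves. The next condition prevents it from doing so in step with the clients' periods.

\begin{definition}
Groups $k$ and $l$ are \emph{commensurate} if $\tau_k/\tau_l$ is rational. The vector $r$ is \emph{non-resonant} if $\Pi\diag(b_ky_k)\Pi=0$ for every $y\in L$ supported on one class of commensurate groups.
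\end{definition}

Every $r$ is non-resonant when all $p_k=1$. For general $p_k$, it suffices that no two groups are commensurate.

\subsection{The Second-Order Model of AoI}

Fix a horizon $T$. The deliveries of a client cut $(0,T]$ into \emph{cycles} $(A',A]$ of lengths $B=A-A'$. For a quantity $X$ attached to the cycles of group $k$, write $\cy X=\frac1TE\sum X$, where the sum is over all cycles of all clients of the group. Define
\[
V_k(T)=\cy{(B-w_k)^2}/N_k .
\]
The following identity is a form of the sample-path argument in \cite{kadota}.

\begin{lemma}\label{lem:cycle}
Under every policy,
\[
\av{AoI_k}_T=\frac{w_k+1}2+\frac{V_k(T)}2+\frac{w_k}{2r_k}\big(r_k-\av{U_k}_T\big)+O(N^2/T).
\]
\end{lemma}
\begin{proof}
The ages in a cycle sum to $B(B+1)/2=\frac12(B-w_k)^2+(w_k+\frac12)B-\frac12w_k^2$. Now use $\cy B=N_k=p_kr_kw_k$ and $\cy1=p_k\av{U_k}_T+O(N/T)$.
\end{proof}

\subsection{Filters}

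For a function $F$ on $[0,\infty)$ whose values are row vectors, let $\|F\|_\Sigma^2=\int_0^\infty F\Sigma F^\top$.

\begin{definition}
A \emph{filter} is a locally square-integrable function $H:\mathbb R\to\mathbb R^{K\times K}$ with $H(x)=0$ for $x<0$ and $\Pi H(x)=\Pi$ for $x\ge0$. The \emph{energy} of its row $H_k$ at scale $x>0$ is
\[
\En_x(H_k)=\frac1x\|\nabla_xH_k\|_\Sigma^2,\qquad\text{where }\nabla_xH_k=H_k-H_k(\cdot-x).
\]
\end{definition}

\section{An Outer Bound of the Multi-Scale Region}\label{outer}

\begin{theorem}\label{thm:outer}
Let $r$ be non-resonant. If $\{(\varepsilon_k,\sigma_k^2(\cdot))\}$ is in the region at $r$, then there is a filter $H$ such that
\begin{equation}\label{region}
\varepsilon_k\ge\frac{\En_{\tau_k}(H_k)}{2r_k^2}\quad\text{and}\quad\sigma_k^2(x)\ge\En_x(H_k)\qquad\text{for all $k$ and $x>0$.}
\end{equation}
\end{theorem}

The policies need not be linear or stationary. The filter will be their average linear response to the noise $\xi$. The main difficulty is that a policy chooses its delivery times after seeing the noise.

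We prove a finite-horizon version. Let $N$ range over an infinite set, and let $\Lim$ denote the limit along a fixed free ultrafilter on that set. It is linear on bounded sequences and is at most the limit superior.

\begin{lemma}\label{lem:finite}
Let $r$ be non-resonant. For each $N$, take a policy and a horizon $T\ge N^5$ such that $\av I_T=O(1/N)$ and $V_k(T)=O(1)$ for all $k$. Then there is a filter $H$ with
\[
\En_{\tau_k}(H_k)\le r_k^2\Lim V_k(T),\qquad\En_x(H_k)\le\Lim S_k(x,T)\qquad\text{for all $k$ and $x>0$.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
For each $N$, choose $T\ge N^5$ so large that $|\av U_T-r|\le N^{-2}$, and that $\av{AoI_k}_T$ and the second moments for the finitely many window lengths up to $N^2$ exceed their limits superior by at most $1/N$. Then \eqref{waste} gives $\av I_T=O(N^{-2})$, and Lemma~\ref{lem:cycle} gives $V_k(T)\le2\varepsilon_k+o(1)$. Apply Lemma~\ref{lem:finite}.
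\end{proof}

For the rest of this section, assume the hypotheses of Lemma~\ref{lem:finite} and drop $T$ from the notation. Since $T\ge N^5$, adding or removing $O(N)$ terms of size $O(N^2)$ changes an average by $o(1)$. We use this freely when shifting time.

\subsection{From Cycles to Deficits}

Fix a group $k$ and let $W=\lceil w_k\rceil$. Since $\cy1=O(1)$,
\begin{equation}\label{moments}
\cy{(B-W)^2}^{1/2}\le\sqrt{N_kV_k}+O(1),\qquad\cy{|B-W|}=O(\sqrt N).
\end{equation}
Together with $\cy B=N_k$, this gives $\cy1\to p_kr_k$, and hence $\av{Z_k}\to p_kr_k$. Counting deliveries shows that, for $W\le t<T$,
\begin{equation}\label{gap}
p_k\big(d_k(t)-d_k(t-W)\big)=\sum_{\text{cycles}}\big(1\{A'+W\le t\}-1\{A\le t\}\big)+O(1).
\end{equation}
The term of a cycle is nonzero for $|B-W|$ consecutive values of $t$, which we call its \emph{gap}. If $t$ is in the gap, then either $A'\le t<A$ or $t-W<A\le t$. So each $t$ lies in $O(N)$ gaps. By \eqref{moments} and \eqref{gap},
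\begin{equation}\label{periodic}
\av{|d_k(t)-d_k(t-W)|}=O(\sqrt N).
\end{equation}

\subsection{The Policy Cannot Modulate the Noise}

Let $z$ be a uniformly bounded process, and let $\phi$ be a step function with compact support in $[0,\infty)$. Put
\[
(\phi*z)(t)=\frac1N\sum_{s=1}^t\phi\Big(\frac{t-s}N\Big)z(s),\qquad|\phi|_z=\limsup_N\av{|\phi*z|}.
\]
This is a seminorm in $\phi$, and $|\phi|_z\le C\|\phi\|_1$. Call $z$ \emph{null} if $|\phi|_z=0$ for all $\phi$. By uniform approximation, the same then holds for continuous $\phi$ with compact support in $[0,\infty)$.

\begin{lemma}\label{lem:null}
The process $\xi\xi^\top-\Sigma$ is null.
\end{lemma}
\begin{proof}
Bounded martingale differences, increments of bounded processes, and $I$ are null. By the Poisson equation, so is every centered function of $(J(t-1),J(t))$. Let $z=\Delta d=r-U-\zeta$. By \eqref{noise}, $\Pi z$ is null. By \eqref{qv}, it suffices to show that $\Pi\diag(b_kz_k)\Pi$ is null.

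By \eqref{periodic}, $|\cdot|_{z_k}$ vanishes on the indicator of every interval of length $\tau_k$. Since
\[
1_{[x+\tau_k,y+\tau_k)}-1_{[x,y)}=1_{[y,y+\tau_k)}-1_{[x,x+\tau_k)},
\]
it also vanishes on $\phi(\cdot-\tau_k)-\phi$ for every step function $\phi$.

Fix a class $\mathcal K$ of commensurate groups and a common multiple $\beta$ of their $\tau_k$. Let $z^{\mathcal K}$ be $z$ with the other coordinates set to zero, and let $\phi_M=\frac1M\sum_{i=0}^{M-1}\phi(\cdot-i\beta)$. For $k\in\mathcal K$, we have $|\phi_M-\phi|_{z_k}=0$.

For $k\notin\mathcal K$, we may replace $\phi_M$ by its periodization $\sum_{j\ge0}\phi_M(\cdot+j\tau_k)$ on $[0,\tau_k)$ without changing $|\phi_M|_{z_k}$. This periodization is an ergodic average for the irrational rotation by $\beta$ of $\mathbb R/\tau_k\mathbb Z$. It converges in $L^1$ to a constant, so $|\phi_M|_{z_k}\to0$ as $M\to\infty$.

Thus $\limsup_N\av{|\phi_M*z-\phi*z^{\mathcal K}|}\to0$ as $M\to\infty$. Applying $\Pi$ shows that $\Pi z^{\mathcal K}$ is null. By non-resonance, $\Pi\diag(b_kz^{\mathcal K}_k)\Pi$ is a linear function of $\Pi z^{\mathcal K}$. Summing over the classes completes the proof.
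\end{proof}

\subsection{Correlation Between Deficits and Noise}

A \emph{test kernel} is a smooth function $F$ on $[0,\infty)$, with row vectors as values, that vanishes on $[\ell,\infty)$ for some $\ell$. We allow $F(0)\neq0$. Define
\[
Y_F(t)=\frac1{\sqrt N}\sum_{s\le t}F\Big(\frac{t-s}N\Big)\xi(s).
\]

\begin{lemma}\label{lem:corr}
For every test kernel $F$, we have $\av{Y_F^2}\to\|F\|_\Sigma^2$ and
\[
\frac1{\sqrt N}\big|\av{Y_F(t)\,(d_k(t)-d_k(t-W))}\big|\le r_k\sqrt{\tau_kV_k}\,\|F\|_\Sigma+o(1).
\]
\end{lemma}
\begin{proof}
Write $Y=Y_F$ and $Q(t)=\frac1N\sum_{s\le t}\big(F(\frac{t-s}N)\xi(s)\big)^2$. Lemma~\ref{lem:null} gives $\av{|Q-\|F\|_\Sigma^2|}\to0$. Since $E[Y(t)^2]=E[Q(t)]$, the first claim follows.

If $|t'-t|\le N^{0.8}$, the squared coefficients of $Y(t')-Y(t)$ sum to $O(N^{-0.2})$. By Azuma's inequality, outside a negligible event,
\begin{equation}\label{slow}
|Y(t)|\le N^{0.01},\qquad|Y(t')-Y(t)|\le N^{-0.09}\quad\text{whenever }|t'-t|\le N^{0.8}.
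\end{equation}
Always $|Y|=O(\sqrt N)$, and each slot occurs $O(N)$ times in the sums below. So failures of \eqref{slow} contribute $o(1)$.

Call a cycle \emph{irregular} if $|B-W|>N^{0.8}$. By \eqref{moments},
\begin{equation}\label{irr}
\cy{1_{\rm irregular}}=O(N^{-0.6}),\qquad\cy{|B-W|1_{\rm irregular}}=O(N^{0.2}).
\end{equation}
On the gap of any other cycle, $Y(t)$ is within $N^{-0.09}$ of $Y(A)$. Hence \eqref{gap} and the Cauchy--Schwarz inequality give
\begin{align}
p_k\big|\av{Y(t)(d_k(t)-d_k(t-W))}\big|&\le\cy{|B-W|\,|Y(A)|}+O(N^{0.41})\notag\\
&\le\cy{(B-W)^2}^{1/2}\,\cy{Y(A)^2}^{1/2}+O(N^{0.41}).\label{cs}
\end{align}

It remains to show that the policy cannot place its deliveries where $Y^2$ is large. For every fixed integer $i\ge0$,
\[
\cy{Y(A+iW)^2}=\cy{Y(A'+(i+1)W)^2}+o(1)=\cy{Y(A+(i+1)W)^2}+o(1).
\]
The first equality follows from \eqref{slow} and \eqref{irr}. The second holds because the left and right endpoints of a client's cycles are the same set, apart from $0$ and $T$.

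Iterate up to a fixed $i\ge\ell/\tau_k$. Then $Y(t+iW)$ involves only $\xi(s)$ with $s>t$, so conditioning on $\Fs_t$ gives
\[
\cy{Y(A)^2}=\av{Z_k(t)Y(t+iW)^2}+o(1)=\av{Z_k(t)Q(t+iW)}+o(1)\to p_kr_k\|F\|_\Sigma^2 .
\]
Substitute this and \eqref{moments} in \eqref{cs}, and use $n_kr_k/p_k=r_k^2\tau_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
For a test kernel $f$, put $\rho_k^N(f)=-N^{-1/2}\av{Y_fd_k}$. Since $Y_f(t)$ has conditional mean zero given the history up to $t-\lceil\ell N\rceil$, we may replace $d_k(t)$ here by $d_k(t)-d_k(t-\lceil\ell N\rceil)$. In particular, $|E[Y_f(t)d_k(t)]|\le C_\ell N\sup|f|$.

For an integer $m\ge0$, conditioning on $\Fs_{t-m}$ gives
\[
E[Y_F(t)d_k(t-m)]=E[Y_{F(\cdot+m/N)}(t-m)\,d_k(t-m)].
\]
Take $m=\lceil xN\rceil$. By the bound above, replacing $m/N$ by $x$ in the kernel costs $O(1)$. Therefore
\begin{equation}\label{shift}
-N^{-1/2}\av{Y_F(t)\,(d_k(t)-d_k(t-\lceil xN\rceil))}=\rho_k^N\big(F-F(\cdot+x)\big)+o(1).
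\end{equation}

We first construct $H$. Given $f$, let $F=\sum_{i\ge0}f(\cdot+i\tau_k)$. This is the unique test kernel with $F-F(\cdot+\tau_k)=f$. By \eqref{shift} and Lemma~\ref{lem:corr}, the linear functional $\rho_k=\Lim\rho_k^N$ satisfies
\[
|\rho_k(f)|\le r_k\sqrt{\tau_k\Lim V_k}\,\|F\|_\Sigma .
\]
The Riesz theorem gives $u_k\in L^2$, zero on $(-\infty,0)$, with $\|u_k\|_\Sigma^2\le r_k^2\tau_k\Lim V_k$ and $\rho_k(f)=\int F\Sigma u_k^\top$. Define $H_k=\sum_{i\ge0}u_k(\cdot-i\tau_k)$. Then $\nabla_{\tau_k}H_k=u_k$, which gives the first inequality of the lemma. Moreover,
\[
\rho_k(f)=\int f\Sigma H_k^\top .
\]

For any $x$ and any test kernel $F$, the right side of \eqref{shift} now has limit $\int F\Sigma(\nabla_xH_k)^\top$ along the ultrafilter. The left side is at most $\av{Y_F^2}^{1/2}(xS_k(x))^{1/2}$ in absolute value. Taking the supremum over $F$ with $\|F\|_\Sigma\le1$ gives the second inequality.

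Finally, we check the constraint on $H$. Let $f$ be a $K\times K$ matrix whose rows $f_k$ are test kernels, with $\Pi f=f$. The vector $Y_f$ lies in $L^\perp$, so $\sum_kY_{f_k}d_k=Y_f\cdot\Pi d$. Sum \eqref{noise} over the last $\lceil\ell N\rceil$ slots. Orthogonality of martingale differences, \eqref{slow} and Lemma~\ref{lem:null} give
\[
\sum_k\rho_k^N(f_k)=\Big\langle\frac1N\sum_{s\le t}\xi(s)^\top f\Big(\frac{t-s}N\Big)\xi(s)\Big\rangle+O\big(N^{0.51}\av I\big)+o(1)\to\int\tr(f\Sigma).
\]
So $\int\tr(f\Sigma H^\top)=\int\tr(f\Sigma)$ for all such $f$. This means that $\Pi H\Sigma=\Sigma$ almost everywhere on $[0,\infty)$. Replace $H$ there by $H-\Pi H+\Pi$. The result is a filter with the same $H\Sigma$, and hence the same energies.
\end{proof}

\section{Scheduling Policy with Tight Inner Bound}\label{inner}

\begin{theorem}\label{thm:inner}
Let $r\in\Cs$ be any positive vector. If $\varepsilon_k<\infty$ for all $k$ and \eqref{region} holds for some filter $H$, then $\{(\varepsilon_k,\sigma_k^2(\cdot))\}$ is in the region at $r$. Moreover, for any matrix $H_\infty$ with $\Pi H_\infty=\Pi$, the policies can be chosen so that, for each large $N$,
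\begin{equation}\label{temporal}
\lim_{T\to\infty}\frac1TE[d(T)d(T)^\top]=H_\infty\Sigma H_\infty^\top .
\end{equation}
\end{theorem}

Thus \eqref{region} describes the region exactly at every non-resonant $r$. The matrix $H_\infty$, which sets the temporal variances, need not be related to $H$.

Call a filter \emph{smooth} if it is smooth on $[0,\infty)$ and equal to a constant $H_\infty$ on some $[\ell,\infty)$. Given a smooth filter and fixed positive numbers $\gamma_k$, define the target deficit and the tracking error by
\[
y(t)=\sum_{s=1}^tH\Big(\frac{t-s}N\Big)\Pi\Delta d(s),\qquad e(t)=d(t)-y(t).
\]
Since $\Pi H=\Pi$, we have $e(t)\in L$. The \emph{filtered-deficit} (FD) policy has two rules.
\begin{enumerate}
\item In slot $t$, choose $U(t)\in\Us^*(J(t))$ to maximize $\sum_ke_k(t-1)U_k(t)/\gamma_k$.
\item Keep the clients of each group in a list. Schedule the first $U_k(t)$ clients, and move those that succeed to the end.
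\end{enumerate}

\begin{lemma}\label{lem:track}
Under FD, $P(|e(t)|>z)\le C\exp(-c\sqrt z)$ for all $t,z\ge0$ and all large $N$.
\end{lemma}
\begin{proof}
Use the inner product $(x,y)=\sum_kx_ky_k/\gamma_k$ and its norm. We have
\[
e(t)-e(t-1)=\Delta d(t)-H(0)\Pi\Delta d(t)-g(t),\qquad
g(t)=\sum_{s<t}\Big[H\Big(\frac{t-s}N\Big)-H\Big(\frac{t-1-s}N\Big)\Big]\Pi\Delta d(s).
\]
The sum has $O(N)$ nonzero coefficients, each of size $O(1/N)$, with total variation $O(1/N)$. So $g$ and the increments of $e$ are bounded. Under FD, $I(t)=0$. By \eqref{noise} and summation by parts, replacing $\Pi\Delta d$ by $-\xi$ changes $g(t)$ by $O(1/N)$.

Divide time into blocks of a constant length $M$, to be chosen. Put $x_i=|e(iM)|$, let $g_i$ be the sum of $|g(t)|$ over $iM<t\le(i+1)M$, and let $\delta_i=d(iM+M)-d(iM)$. Then
\[
x_{i+1}\le x_i+\kappa_i+g_i,\qquad\text{where }\kappa_i=|e(iM)+\delta_i-H(0)\Pi\delta_i|-x_i .
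\]

We first bound the drift of $\kappa_i$. Write $e=e(iM)$. Since $e\in L$ and $r$ is relatively interior to $\Cs_r$,
\[
\sum_j\pi_j\max_{u\in\Us^*(j)}(e,u)=\max_{x\in\Cs_r}(e,x)\ge(e,r)+c|e| .
\]
Within the block, the first rule maximizes $(e,u)$ up to $O(M)$. The expected number of visits to state $j$ is $M\pi_j+O(1)$, and $E[\Pi\delta_i|\Fs_{iM}]=O(1)$, with constants independent of $M$. The inequality $|e+a|-|e|\le(e,a)/|e|+|a|^2/(2|e|)$ now gives
\[
E[\kappa_i|\Fs_{iM}]\le-cM+C+CM^2/x_i .
\]
Fix $M$, and then $x_*>0$, so that this is at most $-2$ whenever $x_i\ge x_*$.

Suppose $x_n>z$ for a large $z$, and consider the last index before $n$ with $x_i<x_*$. Since increments are bounded, there is $l\ge cz$ such that at least one of
\[
\sum_{i=n-l}^{n-1}\big(\kappa_i-E[\kappa_i|\Fs_{iM}]\big)\ge l,\qquad\sum_{i=n-l}^{n-1}g_i\ge l
\]
holds. By Azuma's inequality, the first event has probability at most $\exp(-cl)$.

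For the second event, choose an integer $m$ with $\ell N+3\le m=O(N)$. Azuma's inequality, conditional on $\Fs_{(i+1-m)M}$, shows for large $N$ that $g_i$ has mean at most $1/2$ and is at least $1$ with probability at most $C\exp(-cN)$. For $l\le N^2$, a union bound gives probability at most $Cl\exp(-cN)$. For $l>N^2$, apply Azuma's inequality to each residue class of $i$ modulo $m$. This gives probability at most $CN\exp(-cl/N)$. Both bounds are at most $C\exp(-c\sqrt l)$. Summing over $l\ge cz$ proves the claim at the ends of blocks, and hence at all times.
\end{proof}

\begin{theorem}\label{thm:fd}
For a smooth filter $H$ and all large $N$, FD has mean $r$ and satisfies \eqref{temporal}. Moreover,
\[
\AoI_k=\frac{w_k+1}2+\frac{\En_{\tau_k}(H_k)}{2r_k^2}+O(N^{-1/5}),
\]
and every limit point of $S_k(x,T)$ as $T\to\infty$ equals $\En_x(H_k)+O(N^{-1/2})$, uniformly for $x$ in compact subsets of $(0,\infty)$.
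\end{theorem}
\begin{proof}
The coefficients of $y(t+s)-y(t)$ have bounded total variation, and their squares sum to $O(s)$. By \eqref{noise},
\begin{equation}\label{yinc}
y(t+s)-y(t)=-\sum_i\Big[H\Big(\frac{t+s-i}N\Big)-H\Big(\frac{t-i}N\Big)\Big]\xi(i)+O(1).
\end{equation}
Azuma's inequality and Lemma~\ref{lem:track} give, for every $q\ge1$ and $s\ge1$,
\begin{equation}\label{dinc}
E\big[|d(t+s)-d(t)|^q\big]\le C_qs^{q/2}.
\end{equation}
So FD has mean $r$, and $\av{\xi\xi^\top}_T\to\Sigma$ by \eqref{qv}. For fixed $N$, the difference $y(t)-H_\infty\Pi d(t)$ is bounded, which with \eqref{noise} and Lemma~\ref{lem:track} proves \eqref{temporal}. The claim about $S_k$ follows by squaring \eqref{yinc} with $s=\lceil xN\rceil$, averaging over $t$, and replacing the Riemann sum by its integral.

We turn to AoI. Let $\bar U$ bound all coordinates of all schedules. Consider one of the at most $\bar U$ clients of group $k$ that succeed in slot $t$. Let $B$ be the time to its next success, and let $G$ be the number of attempts this takes. Then $G$ has a geometric tail. In a slot in which the client is not scheduled, each success in its group moves it forward by one place. Therefore
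\begin{equation}\label{count}
N_k-2\bar U\le\sum_{s=t+1}^{t+B}Z_k(s)\le N_k+\bar UG .
\end{equation}
If $B>s$, the upper bound gives $r_k(s-w_k)\le d_k(t+s)-d_k(t)+CG$. By \eqref{dinc}, this has probability at most $C_qs^{-q}$ for $s\ge2w_k$ and every $q$. The same bound holds for each cycle starting at time $0$. Hence the first cycles, and the truncation of cycles at $T$, do not affect the limit points of $V_k(T)$. This bound also lets us discard negligible events.

Outside a negligible event, we have $G\le N^{0.01}$, $B\le3w_k$, and $|d(s')-d(s)|\le N^{0.01}|s'-s|^{1/2}$ for all $s,s'$ within $3w_k$ of $t$. By \eqref{count},
\[
r_k(B-w_k)=d_k(t+B)-d_k(t)+O(N^{0.01}).
\]
This gives $B-w_k=O(N^{0.51})$. Using it once more gives
\[
r_k(B-w_k)=\Gamma(t)+O(N^{0.27}),\qquad\text{where }\Gamma(t)=d_k(t+\lceil w_k\rceil)-d_k(t)=O(N^{0.51}).
\]
On a block of $\lceil\sqrt N\rceil$ slots, outside a negligible event, $\Gamma^2$ varies by $O(N^{0.77})$ and the average of $Z_k$ is $p_kr_k+O(N^{-0.24})$. So, up to terms that vanish as $T\to\infty$,
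\[
r_k^2N_kV_k(T)=\av{Z_k\Gamma^2}_T+O(N^{0.78})=p_kr_k\av{\Gamma^2}_T+O(N^{0.78})=N_kS_k(\tau_k,T)+O(N^{0.78}).
\]
Lemma~\ref{lem:cycle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
It suffices to find smooth filters $H^{(i)}$, with final value $H_\infty$, such that $\En_x(H_k^{(i)})\to\En_x(H_k)$ whenever the latter is finite. We then apply Theorem~\ref{thm:fd} with $i=i(N)$ tending to infinity slowly enough.

Let $P$ be the orthogonal projection onto the range of $\Sigma$. Put $D=(H-H_\infty)P$ on $[0,\infty)$ and $D=0$ elsewhere. Then $\Pi D=0$, and the filter equal to $H_\infty+D$ on $[0,\infty)$ has the same energies as $H$. Also, $\nabla_xD_k\in L^2$ whenever $\En_x(H_k)<\infty$, and in particular for $x=\tau_k$. The discrete Hardy inequality, applied on each progression $y+\tau_k\mathbb Z_+$, gives
\[
\int_0^\infty\frac{|D_k(y)|^2}{(1+y)^2}\,dy<\infty .
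\]

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_i=\chi(\cdot/i)$. Then
\[
\nabla_x(\chi_iD_k)=\chi_i\nabla_xD_k+(\nabla_x\chi_i)\,D_k(\cdot-x).
\]
The last term has squared norm at most $Cx^2i^{-2}\int_{i-x}^{2i}|D_k|^2$, which tends to zero. So $\nabla_x(\chi_iD_k)\to\nabla_xD_k$ in $L^2$ whenever $\En_x(H_k)<\infty$.

Convolve $\chi_iD$ with a scalar mollifier supported in $(0,\infty)$, to obtain $D^{(i)}$ within $1/i$ of $\chi_iD$ in $L^2$. Then $\Pi D^{(i)}=0$, and $H^{(i)}=H_\infty+D^{(i)}$ on $[0,\infty)$ has the required properties.
\end{proof}

We end this section with the optimization problem in which the mean is also free. Suppose $\Cs$ contains a positive vector. For weights $\alpha_k>0$, let $r$ minimize $\sum_k\alpha_kn_k/(p_kr_k)$ on $\Cs$, and put $\theta_k=\alpha_k\tau_k/(2r_k)$. By first-order optimality, $r$ maximizes $\theta\cdot x$ on $\Cs$.

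\begin{theorem}\label{thm:weighted}
Suppose that $r$ is non-resonant and that the set of maximizers of $\theta\cdot x$ on $\Cs$ is exactly $\Cs_r$. Then
\[
\inf_{\text{all policies}}\sum_k\alpha_k\AoI_k=\sum_k\alpha_k\frac{N\tau_k+1}2+\inf_H\sum_k\frac{\alpha_k\En_{\tau_k}(H_k)}{2r_k^2}+o(1),
\]
and FD policies attain this value. Both assumptions hold for Lebesgue-almost every $\alpha$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:inner} gives the upper bound. For the lower bound, take policies within $1/N$ of the infimum. Choose $T\ge N^5$ so that their costs over horizon $T$ are at most the infimum plus $2/N$. Lemma~\ref{lem:cycle} and \eqref{waste} give
\[
\sum_k\alpha_k\Big(\av{AoI_k}_T-\frac{w_k+1}2\Big)\ge\frac12\sum_k\alpha_kV_k(T)+cN\av I_T-o(1).
\]
The left side is bounded above, so the hypotheses of Lemma~\ref{lem:finite} hold. Apply that lemma along a subsequence on which the left side tends to its limit inferior.

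For the last claim, fix a face of $\Cs$. Consider the positive pairs $(r,\theta)$ with $r$ in its relative interior and $\theta$ in its normal cone. They lie in an affine space of dimension $K$, and $\alpha_k=2\theta_kp_kr_k^2/n_k$ is a polynomial map on this space. It therefore suffices to show that the bad pairs form a null set.

The second assumption fails only when $\theta$ is on the relative boundary of the cone. If $r$ is resonant, some nonzero $y\in L$ is supported on commensurate groups. Since $\theta\cdot y=0$ and $\theta>0$, we have $y_k>0>y_l$ for two of these groups. So $r_k/r_l$ is not constant on the face. Rationality of $\tau_k/\tau_l$ then confines $r$ to countably many proper affine subspaces of the face.
\end{proof}

\section{Applications to ON-OFF Channels}\label{apps}

Consider the ON-OFF model with $K\ge2$. Let $m_S$ be the stationary probability that some group in $S$ is ON. Then $\Cs=\{x\ge0:\sum_{k\in S}x_k\le m_S\text{ for all }S\}$. In the first two subsections, we assume the interior condition of \cite{guo}: at $r$, the constraint for the set of all groups is tight, and those for nonempty proper subsets are strict. We also assume that the indicator that some group is ON has temporal variance $v^2>0$.

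Then $L=\{y:\sum_ky_k=0\}$ and $\Sigma=v^2\one\one^\top/K^2$. A filter matters only through the scalar functions $h_k=H_k\one/K$, which are arbitrary subject to $\sum_kh_k=1$ on $[0,\infty)$. We have
\[
\En_x(H_k)=v^2E_x(h_k),\qquad E_x(h)=\frac1x\int_0^\infty\big(h(y)-h(y-x)\big)^2dy .
\]
This gives \eqref{headline}. FD serves the ON group with the largest $(d_k-y_k)/\gamma_k$.

\subsection{Real-Time Sensing Clients}

Let $a_k>0$ and $\sum_ka_k=1$. With $h_k\equiv a_k$ and $\gamma_k=a_k$, FD serves the ON group with the largest $d_k/a_k$. This is VWD applied to the groups, with round robin inside each. We call it \emph{group VWD}. Formula \eqref{approx}, together with the variance bound in \cite[Theorem 1]{guo}, predicts that the achievable excesses are those with
\begin{equation}\label{predicted}
\sum_kr_k\sqrt{2\varepsilon_k}\ge v .
\end{equation}

\begin{corollary}\label{cor:vwd}
In this setting:
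\begin{enumerate}
\item The excess of group $k$ under group VWD tends to $v^2a_k^2/(2r_k^2)$, as \eqref{approx} predicts.
\item If all $\tau_k$ are equal, then \eqref{predicted} describes the achievable excesses exactly. Otherwise, every point in 1) can be strictly improved for all groups at once.
\item Every achievable excess vector can be achieved with the temporal variance of each group $k$ equal to $a_k^2v^2$, for any choice of $a$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1) is Theorem~\ref{thm:fd}, since $E_x(a_k)=a_k^2$. Part 3) follows from Theorems~\ref{thm:outer} and~\ref{thm:inner} with $H_\infty=a\one^\top$.

If all $\tau_k=\tau$, then $\sum_k\nabla_\tau h_k=1_{[0,\tau)}$. The triangle inequality gives $\sum_kE_\tau(h_k)^{1/2}\ge1$, and nonnegative constant filters attain every case of equality.

Otherwise, label the groups so that $\tau_1$ is smallest and $\tau_2>\tau_1$. Put
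\[
g_1=-1_{[0,\tau_1)}+M1_{[\tau_1,\tau_2)},\qquad g_k=-1_{[0,\tau_1)}\ \ (k\ge3),\qquad g_2=-\sum_{k\ne2}g_k .
\]
For large $M$, we have $\int_0^{\tau_k}g_k<0$ for every $k$. The derivative of $E_{\tau_k}(a_k+\delta g_k)$ at $\delta=0$ is $(2a_k/\tau_k)\int_0^{\tau_k}g_k$. So a small $\delta>0$ lowers every excess.
\end{proof}

The improvement can be arbitrarily large. Let two groups of $N$ clients share one ON-OFF channel with mean $m$. Give them the weights $\alpha=(R^2,1)$, where $R\ge1$. Then $r=m(R,1)/(R+1)$ and $\tau_2/\tau_1=R$. Theorem~\ref{thm:weighted} applies. After rescaling time, it shows that the optimal weighted AoI is
\[
\frac{(R+1)^2N}{2m}+\frac{R^2+1}2+\frac{(R+1)^2v^2}{2m^2}\,\Lambda(R)+o(1),\qquad
\Lambda(R)=\inf_{h_1+h_2=1}\big[E_1(h_1)+E_R(h_2)\big].
\]
The third term is the cost of fading. At this mean vector, both \eqref{predicted} and the best group VWD give $1/2$ in place of $\Lambda(R)$.

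\begin{corollary}
For all $R\ge1$, we have $\sqrt R/(1+\sqrt R)^2\le\Lambda(R)\le\sqrt{2/R}$. Hence group VWD pays $\Theta(\sqrt R)$ times the optimal cost of fading.
\end{corollary}
\begin{proof}
Take $h_2(x)=\exp(-\kappa x)$ and $h_1=1-h_2$ on $[0,\infty)$. Then $E_1(h_1)\le\|h_1'\|_2^2=\kappa/2$ and $E_R(h_2)\le2\|h_2\|_2^2/R=1/(\kappa R)$. Choosing $\kappa=\sqrt{2/R}$ gives the upper bound.

For the lower bound, let $f(x)=\kappa\exp(-\kappa x)$ and $F_\tau=\sum_{i\ge0}f(\cdot+i\tau)$. For any pair with finite energies,
\[
1=\int_0^\infty f(h_1+h_2)=\int_0^\infty F_1\nabla_1h_1+\int_0^\infty F_R\nabla_Rh_2,
\qquad
\tau\|F_\tau\|_2^2=\frac{\kappa\tau}{2(1-\exp(-\kappa\tau))^2}\le\frac{(1+\kappa\tau)^2}{2\kappa\tau}.
\]
Choose $\kappa=R^{-1/2}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

In the filter used for the upper bound, the slow group absorbs each shortfall at once. It then hands the shortfall to the fast group, over a time that is short for the slow group and long for the fast one.

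\subsection{System with Both Kinds of Clients}

Now let some groups consist of video clients, as in \cite{guo}. We consider only those $N$ for which their periods $w_k$ are integers. Such a client generates one packet every $w_k$ slots, at an arbitrary phase. A packet is dropped if it is not delivered within $\ell_kw_k$ slots, where $\ell_k$ is fixed. A scheduled client receives its oldest waiting packet, or a dummy packet if none is waiting. Its mean service rate equals its packet rate, so it has no spare capacity. The outage rate is the long-run expected number of drops per slot.

The approximations in \cite{guo} predict that if the sensors have no excess, then the total outage rate is at least of order $1/N$. In fact both costs can be removed together.

\begin{corollary}
Suppose there is at least one sensing group and at least one video group, and that all $\ell_k\ge2$. There are FD policies with mean $r$ under which every sensing group has $\AoI_k=(w_k+1)/2+o(1)$ and the total outage rate is $O(N^{-q})$ for every $q$.
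\end{corollary}
\begin{proof}
Let group $1$ be a sensing group and group $2$ a video group. With $\chi_i$ as in the proof of Theorem~\ref{thm:inner}, take $h_2=\chi_i$, $h_1=1-\chi_i$, and all other $h_k=0$ on $[0,\infty)$. Then $E_{\tau_1}(h_1)\le\tau_1\|h_1'\|_2^2=O(1/i)$. It suffices to prove the outage bound for fixed $i$, since we can then let $i$ grow slowly with $N$.

For a video group, $h_k$ has compact support. By \eqref{yinc}, Azuma's inequality and Lemma~\ref{lem:track}, the event $|d_k(t)|>r_kw_k/4$ is negligible. So it occurs nowhere in a given window of $N^{q+1}$ slots, except with negligible probability. Consider a window in which it does not occur. Service within the group is round robin. Hence, inside the window, the $j$th service of a client after any given service comes within $(j+\frac12)w_k$ slots.

No drop can follow a dummy packet of the same client in this window. Otherwise, take the first such drop and the last dummy before it, at time $t_0$. Suppose the dropped packet is the $j$th since that dummy. Its deadline is at least $t_0+(j-1+\ell_k)w_k\ge t_0+(j+1)w_k$. Before then, the client has had $j$ services, none of them dummies. So the packet was delivered, a contradiction.

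Before the first dummy, every service removes a packet. Arrivals exceed services by $O(1)$, and the initial backlog is $O(1)$. So each client has $O(1)$ drops in the window, and the total outage rate is $O(N/N^{q+1})$.
\end{proof}

\subsection{Independent Gilbert-Elliott Channels}

The example in \cite{guo} gives each client its own Gilbert-Elliott channel. We can add such channels to the general model of Section~\ref{model}.

\begin{corollary}
Suppose each $\Us(j)$ is closed under decreasing coordinates. Give each client a private, observed, two-state Markov channel, independent of everything else. Suppose that from either state it is ON in the next slot with probability at least a fixed $q_0>0$. If clients can be scheduled only when ON, the formula in Theorem~\ref{thm:weighted} remains valid under the same assumptions.
\end{corollary}
\begin{proof}
Private channels only restrict the AP, so the lower bound persists. For the upper bound, let FD schedule the first $U_k(t)$ ON clients in the list. If there are too few, toss a $p_k$-coin for each missing transmission and count it in $Z_k(t)$. The law of $d$ is then unchanged. Coins are needed with probability at most $C\exp(-cN)$, so they change Lemma~\ref{lem:cycle} by $o(1)$.

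The proof of Theorem~\ref{thm:fd} uses the list only through \eqref{count}. Let $G$ now count the slots of the cycle in which fewer than $U_k(t)$ clients ahead of the given client are ON. In each of these slots, the client succeeds with conditional probability at least $q_0p_k$. So $G$ has a geometric tail, and the upper bound in \eqref{count} holds.

Outside a negligible event, at least $\bar U$ of the first $\lceil N^{0.01}\rceil$ clients in the list are ON in each of the next $3w_k$ slots. The lower bound in \eqref{count} then holds with error $O(N^{0.01})$, which is all that the proof uses.
\end{proof}

In particular, with only private channels, one reliable transmission per slot and $K$ weight classes, we have $\Sigma=0$. The optimal weighted AoI is then that of periodic service, up to $o(1)$. The constant cost of fading comes from shared fading and from transmission failures.

\section{Related Works}\label{related}

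The closest work is that of Guo et al.\ \cite{guo}. The second-order channel model, the idea of an achievable region of variances, and control by deficits all come from there. Wang and Hou \cite{wang,tsdm} extend the framework to lossy and multichannel networks. The loss term in $\Sigma$ is a matrix form of their system-wide variance. These papers prove theorems about temporal variances and pass to AoI through \eqref{approx}. Our results do not contradict those theorems. They show that \eqref{approx} is asymptotically exact for group VWD, but does not give an outer bound on AoI.

Kadota et al.\ \cite{kadota} express AoI through the sample variance of inter-delivery times, and obtain their lower bound by dropping that variance. Jiang \cite{jiang} shows by fluid limits that this bound has the right coefficient of $N$. Maatouk et al.\ \cite{maatouk} study the asymptotic optimality of Whittle's index when the number of transmissions per slot grows with the population. Gaps to first-order relaxations are also studied for weakly coupled Markov decision processes \cite{hong}. Li, Li and Eryilmaz \cite{li} and Singh, Guo and Kumar \cite{singh} give policies and performance bounds for the regularity of inter-delivery times. These works do not determine a joint region for AoI and delivery variances.

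Several of our tools are classical. The scheduling model is Stolyar's generalized switch \cite{stolyar}. The split into controllable and uncontrollable directions is the workload reduction of Harrison and Van Mieghem \cite{harrison}. The drift step in Lemma~\ref{lem:track} follows the state-space collapse arguments of \cite{eryilmaz,guo}. Optimizing a quadratic cost over causal filters goes back to Wiener \cite{wiener}. The step specific to AoI is Lemma~\ref{lem:corr}, which bounds the linear response of an arbitrary policy by the variance of its inter-delivery times.

\section{Conclusion}\label{concl}

For a fixed number of large client groups, we determined the joint region of AoI excesses and delivery variances over windows of order $N$, at every positive non-resonant mean vector. Once the capacity region is given, the channels enter only through one temporal covariance matrix. The deliveries are described by a causal filter, and the FD policy attains the whole region. For ON-OFF channels at interior mean vectors, constant filters recover the predictions of \cite{guo}, and they suffice for AoI exactly when all periods are equal.

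The results are asymptotic in $N$, and we give no rate for the outer bound. The outer bound at resonant mean vectors of lossy networks remains open, as does the optimal weighted AoI at the exceptional weights of Theorem~\ref{thm:weighted}.

\end{document}
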